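# A Sharp Noise Threshold for Planning in Factored Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

On-line planning is studied for discounted Markovian Decision Problems (MDPs) with $d$ state variables and a fixed number of actions. Each variable is updated from at most $k$ variables through a noisy channel that contracts relative entropy by a factor $\eta$. We prove that the complexity of planning changes abruptly at $k\eta=1$. Below this threshold, and for additive rewards, near-optimal actions can be computed in time independent of both $d$ and the horizon. Above it, every nontrivial approximation is PSPACE-hard.

Keywords: Markovian Decision Problems, planning, factored models, strong data processing, Monte-Carlo algorithms

## 1. Introduction

Planning in an MDP is expensive for two reasons: the state may have many components, and the consequences of an action may last a long time. The sparse sampling algorithm of Kearns et al. [13] removes the first obstacle, at a cost exponential in the effective horizon $H=1/(1-\gamma)$. Szepesvári [23], building on Rust's random grid [21], showed that noise can remove both. If the transition density on $[0,1]^d$ is Lipschitz and bounded by $K_p$, his planner is polynomial in $d$, $H$ and $K_p$.

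The weak point is $K_p$. When each of the $d$ variables has a conditional density bounded by $K>1$, the joint density can be as large as $K^d$. Indeed, Bray [7] showed that Rust's method is polynomial only when almost all variables are nearly independent of the past. The later mesh methods [5,14] also depend on bounds for joint densities or their ratios. At the end of [23], Szepesvári asked for analogous results for factored MDPs. This suggests the question studied here: *how much noise per variable makes planning easy?*

Suppose that every variable has at most $k$ parents and that its conditional law contracts relative entropy by a factor $\eta$. We ask for a policy that loses at most $\varepsilon$ per step.

- If $k\eta<1$, a lookahead that does not depend on the horizon suffices. For an additive reward, the time per decision does not depend on $d$ either. For an arbitrary bounded reward it is polynomial in $d$.
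- If $k\eta>1$, planning is PSPACE-hard for every $\varepsilon<1$, already with binary variables and two actions.

For per-variable densities bounded by $K$, the threshold is exactly $K=1+1/k$. For densities within $\delta$ of the uniform density, it lies at $\delta$ of order $1/\sqrt k$. In both cases the tractable region contains problems in which $K_p$ is exponential in $d$.

The condition $k\eta<1$ comes from the theory of noisy circuits. Evans and Schulman [8], and more generally Polyanskiy and Wu [18], showed that such a network forgets its input. This covers a *fixed sequence* of actions, but it does not cover feedback. A controller sees the whole state and acts on all variables, so it can keep information alive forever. What a planner needs is a different statement: a controller that starts in a bad state can catch up with one that starts in a good state.

The usual proof of such a statement couples the two systems and lets the second controller copy the actions of the first. It requires contraction in total variation, which in the example above means $\delta<1/k$. It is also insensitive to the number of actions, and we show that with sufficiently many actions the statement is false even when $k\eta$ is tiny. Our main tool is therefore an imitation lemma of another kind. The imitator looks at a random set of variables that grows with time, and its errors, summed over *all* time, are bounded by a constant times the entropy of a single action.

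Several earlier lines of work are related. Factored MDPs are intractable in general [1,16]. The error of linear programming methods [11] depends on a chosen basis. Qu et al. [19] use a total variation condition for networks with local actions, and obtain approximate stationary points among local policies. Boyen and Koller [6] use contraction of relative entropy for filtering. Belomestny [4] determines how noise affects the exponent of $1/\varepsilon$ when dimension and discount are fixed. To our knowledge, no sharp noise threshold for planning in factored MDPs was known.

Section 2 defines the model and Section 3 describes the planner. The results are stated in Section 4 and proved in Section 5. Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Notation

All spaces are standard Borel and all maps are measurable. We write $[d]=\{1,\dots,d\}$, $x_S=(x_i)_{i\in S}$ and $\operat{sp}(f)=\sup f-\inf f$. Relative entropy is denoted by $D(\mu\|\nu)$ and conditional entropy by $\operatorname{Ent}(\cdot\mid\cdot)$, both in nats. When two probability measures $\mu,\nu$ are being compared, $D[Z]$ is the relative entropy between the laws of $Z$ under $\mu$ and under $\nu$.

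For random subsets of $[d]$, $R\preceq R'$ means that they can be coupled so that $R\subseteq R'$.

A Markov kernel $W$ is **$\eta$-contracting** if
$$D(\mu W\|\nu W)\le\eta\,D(\mu\|\nu)\qquad\text{for all input laws }\mu,\nu .$$

### 2.2. The Model

The state space is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. There are $A\ge2$ actions. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

**Assumption 2.1.** There are sets $\operatorname{pa}(i)\subseteq[d]$ of size at most $k$, not depending on the action, such that
$$P(dy\mid x,a)=\prod_{i=1}^d P_i\big(dy_i\mid x_{\operatorname{pa}(i)},a\big).$$

**Assumption 2.2.** For every $i$ and $a$, the kernel $P_i(\cdot\mid\cdot,a)$ is $\eta$-contracting, where $0<\eta<1$.

**Assumption 2.3.** The reward is an average of finitely many local terms:
$$r(x,a)=\mathbb E\,r_J(x_{S_J},a),$$
where $J$ is a random index, $0\le r_J\le1$ and $|S_J|\le\ell$.

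We put $\lambda=k\eta$. Every reward with values in $[0,1]$ satisfies Assumption 2.3 with $\ell=d$. A variable may have any number of children, and the effect of the action is unrestricted. No continuity is assumed.

The optimal value function is $V^*$. The optimal discounted return over $t$ steps is $V_t$, with $V_0=0$. A policy $\pi$ is **$\varepsilon$-optimal per step** if
$$V^\pi(x)\ge V^*(x)-\varepsilon H\qquad\text{for every }x .$$
Every policy meets this requirement when $\varepsilon=1$.

Each of the following counts as one operation: reading a coordinate of the current state, looking up a parent set, sampling from one $P_i$, drawing and evaluating one reward term, and an arithmetic step.

## 3. The Algorithm

The planner divides time into blocks of length $L$ and approximately optimizes the return within the current block. Its pseudo-code is given in Table 1. It estimates
$$U_t=V_t/L,\qquad F_t(x,a)=r(x,a)/L+\gamma\int U_{t-1}(y)\,P(dy\mid x,a),$$
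for $t\le L$. Thus $U_t=\max_aF_t(\cdot,a)$ and $0\le U_t\le1$.

**Table 1. The planner.** All random draws are fresh, and $n_{q,i}=20A\cdot8^{q+1-i}$.

| Routine | Instructions |
|---|---|
| Act at time $\tau$ in state $x$ | Put $t=L-(\tau\bmod L)$ and $q=\lceil\log_2(4L/\varepsilon)\rceil$. Return an action maximizing $\hat F(t,q,x,a)$. |
| $\hat U(t,q,x)$ | Return $0$ if $t=0$ or $q=0$. Otherwise return $\max_a\hat F(t,q,x,a)$. |
| $\hat F(t,q,x,a)$ | Let $\bar r$ be the average of $n_{q,1}$ sampled reward terms at $(x,a)$. For $i=1,\dots,q+1$, let $\Delta_i$ be the average of $n_{q,i}$ copies of $\hat U(t-1,i,Y)-\hat U(t-1,i-1,Y)$, where each copy draws one $Y\sim P(\cdot\mid x,a)$. Return $\bar r/L+\gamma\sum_i\Delta_i$. |

States are generated lazily. A coordinate of a sampled state is drawn, and then stored, only when a reward term or another required coordinate depends on it.

The multilevel recursion follows Beck et al. [2] and Belomestny [3]. It is not the new part of this paper. The new part is that $L$ can be chosen small.

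## 4. Results

The first theorem concerns the region below the threshold.

**Theorem 4.1.** *Suppose $\lambda=k\eta<1$. There is a constant $C=C(\lambda,A)$ with the following property. For every $\varepsilon\in(0,1)$ there is an explicit lookahead*
$$L\le\min\Big\{e^{C/\varepsilon}\ln(2\ell),\ \frac C\varepsilon\ln(2d)\Big\},$$
*independent of $\gamma$, for which the policy of Table 1 is $\varepsilon$-optimal per step. The number of operations per decision is bounded by both of the following:*

*(a) a function of $k,\eta,A,\ell,\varepsilon$ alone;*

*(b) $(2d)^{C/\varepsilon}$, whatever the value of $\ell$.*

The second theorem shows that the threshold is exact. For odd $k$, put
$$M_k=k\binom{k-1}{(k-1)/2}2^{1-k}\sim\sqrt{2k/\pi}.$$

**Theorem 4.2.** *Fix $k,\eta$ with $k\eta>1$, and fix $\zeta\in(0,1/2)$. There is a constant $\ell$ for which it is PSPACE-hard to distinguish*
$$V^*(x)\ge(1-\zeta)H\qquad\text{from}\qquad V^*(x)\le\zeta H$$
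*under Assumptions 2.1–2.3. This holds with binary variables, two actions, explicitly given tables and $H$ polynomial in $d$.*

*The same conclusion holds for binary MDPs whose conditional probabilities all lie in $[\frac{1-\delta}2,\frac{1+\delta}2]$, provided that $k$ is odd and $1/M_k<\delta<1$.*

Consequently, above the threshold, a polynomial-time planner that is $\varepsilon$-optimal per step for some $\varepsilon<1$ would give $\mathrm{BPP}=\mathrm{PSPACE}$. To see this, take $\zeta=(1-\varepsilon)/4$ and estimate the planner's return by simulation.

The next result expresses the threshold through bounds on densities, in the manner of [21,23]. We call a class *tractable* if Theorem 4.1 applies to it, and *hard* if the conclusion of Theorem 4.2 holds for its members with piecewise constant densities.

**Corollary 4.3.** *Consider MDPs with at most $k\ge2$ parents per variable.*

1. *On $[0,1]^d$, the class with conditional densities $p_i\le K$ is tractable if $K<1+1/k$, and hard if $K>1+1/k$.*
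2. *On $[0,1]^d$, the class with $|p_i-1|\le\delta$ is tractable if $k\delta^2<1$, and hard if $k\delta^2>\pi/2+o(1)$ as $k\to\infty$.*
3. *Systems $y_i=f_i(x_{\operatorname{pa}(i)},a)+\xi_i$ with independent standard normal $\xi_i$ and $|f_i|\le\rho$ are tractable if $k(1-e^{-\rho^2})<1$.*

Behind part (b) of Theorem 4.1 lies a bound on how much the initial state can matter.

**Theorem 4.4.** *If $\lambda<1$, then for every reward with values in $[0,1]$ and every $\gamma$,*
$$\operatorname{sp}(V^*)\le A^{c}\ln(2d),$$
*where $c$ depends only on $\lambda$.*

The power of $A$ is necessary. Feedback with enough actions defeats the Evans–Schulman bound.

**Proposition 4.5.** *For every $\lambda_0>0$ there are $k,\eta$ with $k\eta\le\lambda_0$, and $c>0$, such that the following holds for all large $d$. Some MDP satisfying Assumptions 2.1–2.3, with $\ell=1$ and $A\le2^d$, has $\operatorname{sp}(V^*)\ge e^{cd}$.*

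We outline the proof of the positive results. Take a *leader*, which follows a good policy from a good state, and an *imitator*, which starts anywhere. We compare their laws on a random set of variables. Noise allows this set to grow geometrically with time without increasing the relative entropy.

To choose an action, the imitator reads a somewhat smaller random set and samples from the leader's conditional law given what it has read. Its error is the additional information about the leader's action that the larger set contains. An action contains at most $\ln A$ nats, so these errors have a bounded sum over all scales. The imitator visits each scale once. If it joins the leader at a random time, the sum over time therefore becomes a sum over scales.

Bounding conditional informations by a telescoping sum of entropies is the idea of the pinning lemma [15,20]. Here it is combined with the contraction caused by noise.

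A bounded relative entropy gives the imitator a probability of success that does not depend on $d$ or on the duration. Repeated attempts then bound the advantage of the leader.

## 5. Proof

We first treat one transition, then prove the imitation lemma and deduce the positive results. The negative results come last. In Sections 5.2 and 5.3 we assume $\lambda<1$.

### 5.1. Contraction in One Step

The following criterion is known (see [17,18]). We include its proof.

**Lemma 5.1.** *A kernel $W$ is $\eta$-contracting if every two of its rows, with densities $p,q$, satisfy*
$$\int\min(p,q)\ge1-\eta\qquad\text{or}\qquad\Big(\int\sqrt{pq}\Big)^2\ge1-\eta .$$

*Proof.* Either condition implies
$$\int\frac{pq}{\alpha p+(1-\alpha)q}\ge1-\eta\qquad(0<\alpha<1).\tag{1}$$
For the first, bound the denominator by $\max(p,q)$. For the second, use the Cauchy–Schwarz inequality.

Let $U$ be the input and $Y$ the output, and let $f(U)$ be bounded with mean zero. We claim that
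$$\mathbb E\big(f(U)-g(Y)\big)^2\ge(1-\eta)\,\mathbb Ef(U)^2$$
for every $g$. The law of $U$ is a mixture of laws on at most two points, under each of which $f$ has mean zero. It therefore suffices to treat two values $f_1,f_2$ with weights $\alpha,1-\alpha$. Minimizing pointwise over $g$ gives $\alpha(1-\alpha)(f_1-f_2)^2=\mathbb Ef^2$ times the integral in (1), which proves the claim.

Taking $g=\mathbb E[f\mid Y]$ yields $\mathbb Eg^2\le\eta\,\mathbb Ef^2$. Thus $W$ contracts the $\chi^2$-divergence by $\eta$ whenever the likelihood ratio is bounded. The lemma follows from the identity
$$D(\mu\|\nu)=\int_0^1\chi^2\big(\mu\,\|\,t\mu+(1-t)\nu\big)\frac{dt}{1-t}.\qquad\square$$

For $S\subseteq[d]$, define the random set $\Gamma(S)$ by retaining each $i\in S$ independently with probability $\eta$, and taking the union of the parent sets of the retained elements. Then $\mathbb E|\Gamma(S)|\le\lambda|S|$.

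The next lemma is the percolation bound of [18], with the action included as side information.

**Lemma 5.2.** *Let $\mu,\nu$ be laws of $(Z,X,a,Y)$. Suppose that under both, the conditional law of $Y$ given $(Z,X,a)$ is $P(\cdot\mid X,a)$. Then*
$$D[Z,a,Y_S]\le\mathbb E_\Gamma\,D[Z,a,X_{\Gamma(S)}].$$

*Proof.* Let $Z'$ consist of $Z$, $a$, some coordinates of $X$, and some coordinates of $Y$ other than $Y_i$. Given $Z'$, the variable $Y_i$ is obtained from $X_{\operatorname{pa}(i)}$ through the same $\eta$-contracting kernel under both laws. The chain rule gives
$$D[Z',Y_i]\le(1-\eta)D[Z']+\eta\,D[Z',X_{\operatorname{pa}(i)}].$$
Apply this successively to the elements of $S$. $\square$

### 5.2. Imitating a Feedback Policy

We first construct the random sets on which the two processes are compared. Let $\Gamma^q$ denote $q$ independent applications of $\Gamma$. For $s\ge0$, let $R(s)$ be the union, over all $q\ge0$, of $\lfloor s\lambda^{-q/2}\rfloor$ copies of $\Gamma^q(S_J)$. All copies are independent.

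**Lemma 5.3.** *With independent sets on the left-hand sides,*
$$R(s)\cup R(u)\preceq R(s+u),\qquad\Gamma(R(s))\preceq R(\sqrt\lambda\,s),\qquad S_J\preceq R(1).$$
*Moreover, $\mathbb P(R(s)\ne\emptyset)\le s\ell/(1-\sqrt\lambda)$.*

*Proof.* The first relation follows from $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor$. The third follows from the term $q=0$.

Applying $\Gamma$ to a union is dominated by applying it independently to each member. Indeed, for each variable one can use the coin of the first member containing it. Applied memberwise, $\Gamma$ produces
$$\lfloor s\lambda^{-q/2}\rfloor=\lfloor\sqrt\lambda s\cdot\lambda^{-(q+1)/2}\rfloor$$
copies of $\Gamma^{q+1}(S_J)$. This proves the second relation.

Finally, $\mathbb E|R(s)|\le\sum_qs\lambda^{-q/2}\lambda^q\ell$. $\square$

Set
$$\kappa=\frac{1-\lambda^{1/4}}2,\qquad w=\Big\lceil\frac{4\ln(1/\kappa)}{\ln(1/\lambda)}\Big\rceil,\qquad\Lambda=2w\ln A+2,$$
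and, for $0<\beta\le1/e$,
$$m(\beta)=\Big\lceil\frac{4\ln\big(\ell\kappa^{-2}\ln(1/\beta)\big)}{\ln(1/\lambda)}\Big\rceil .$$

Along a trajectory $(X_t,a_t)$, define the **observations**
$$O_t=(J_t,\ X_{t,S_{J_t}},\ a_t),$$
where $J_t$ is a fresh copy of $J$ drawn after $a_t$. A policy may use its own past observations.

**Lemma 5.4 (Imitation).** *Let $m=m(\beta)$, $n\ge1$ and $N\ge m+n$. Let a leader follow any policy from any initial state. Let $E$ be a set of $n$-tuples of observations such that*
$$\frac1N\sum_{T=0}^{N-1}\mathbb P\big((O_{T+m},\dots,O_{T+m+n-1})\in E\big)\ge p>0 .$$
*Then there is a policy which, from every initial state, satisfies*
$$\mathbb P\big((O_m,\dots,O_{m+n-1})\in E\big)\ge e^{-\Lambda/p}-\beta .$$

Neither $d$ nor $n$ appears in this bound.

*Proof.* Put $u_j=\lambda^{(m-j)/4}$ and $s_j=u_j/\kappa$. We have $\sqrt\lambda\,s_{j+1}=s_j-2u_j$, and $u_j\ge1$ for $j\ge m$. Together with the definition of $w$, this gives
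$$\sqrt\lambda\,s_{j+1}+\mathbf 1_{\{j\ge m\}}+u_j\le s_j,\qquad u_{j+w}\ge s_j .\tag{2}$$

*The imitator.* Fix $T$ for the moment. Let $\mu$ be the law of the leader's process, with time shifted so that $T$ becomes $0$. Write $\mathcal O_j=(O_m,\dots,O_{j-1})$, which is empty for $j\le m$.

At time $j$, the imitator draws a fresh set $R\sim R(u_j)$. It samples its action from a fixed version of
$$\mu(a_j\in\cdot\mid\mathcal O_j,X_{j,R}),$$
evaluated at its own observations and state.

Fix a state $x'$. Let $\nu$ be the law of the imitator's process when its initial law is
$$(1-\beta)\delta_{x'}+\beta\,\mu(X_0\in\cdot).$$
Define
$$D_j=\mathbb E_{S\sim R(s_j)}\,D[\mathcal O_j,X_{j,S}].$$
We have $D[X_0]\le\ln(1/\beta)$, and the empty set contributes nothing. Since $1-\sqrt\lambda\ge\kappa$, Lemma 5.3 and the choice of $m$ give
$$D_0\le s_0\ell\kappa^{-1}\ln(1/\beta)\le1 .\tag{3}$$

*The transition.* By Lemmas 5.2 and 5.3,
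$$D_{j+1}\le\mathbb E_{S\sim R(\sqrt\lambda s_{j+1})}\,D[\mathcal O_{j+1},a_j,X_{j,S}].$$
For $j\ge m$, the new observation in $\mathcal O_{j+1}$ reveals $J_j$ and the coordinates in $S_{J_j}$. Under both laws, $J_j$ is independent of $(\mathcal O_j,X_j,a_j)$ and has the law of $J$. Hence, for every $j$,
$$D_{j+1}\le\mathbb E_{S'}\,D[\mathcal O_j,a_j,X_{j,S'}],\qquad S'\sim R\big(\sqrt\lambda s_{j+1}+\mathbf 1_{\{j\ge m\}}\big).\tag{4}$$

*The action.* The imitator's law at time $j$ is a mixture over its choice of $R$. By convexity of relative entropy, we may fix $R$ and average afterwards. We may also enlarge $S'$ to $U=S'\cup R$. For fixed $R$ and $U$, the chain rule shows that the resulting divergence equals
$$D[\mathcal O_j,X_{j,U}]+\operatorname{Ent}_\mu(a_j\mid\mathcal O_j,X_{j,R})-\operatorname{Ent}_\mu(a_j\mid\mathcal O_j,X_{j,U}).\tag{5}$$
By (2) and Lemma 5.3, $U\preceq R(s_j)$.

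Return to the leader's original clock. For $0\le j\le t$, define
$$\phi_t(j,s)=\mathbb E_{S\sim R(s)}\operatorname{Ent}\big(a_t\mid O_{t-j+m},\dots,O_{t-1},X_{t,S}\big).$$
This function takes values in $[0,\ln A]$ and is nonincreasing in both $j$ and $s$. Equations (4) and (5) give
$$D_{j+1}\le D_j+\phi_{T+j}(j,u_j)-\phi_{T+j}(j,s_j).\tag{6}$$

*Summing the errors.* Fix $t$. By (2) and monotonicity,
$$\phi_t(j+w,u_{j+w})\le\phi_t(j,s_j)\qquad\text{whenever }j+w\le t .$$
Thus the intervals $[\phi_t(j,s_j),\phi_t(j,u_j)]$ have disjoint interiors as $j$ runs through one residue class modulo $w$. It follows that
$$\sum_{j=0}^t\big(\phi_t(j,u_j)-\phi_t(j,s_j)\big)\le w\ln A .\tag{7}$$

Sum (6) over $0\le j<m+n$, average over $0\le T<N$, and group the terms according to $t=T+j$. Fewer than $2N$ values of $t$ occur. By (3) and (7), the average of $D_{m+n}$ over $T$ is at most $1+2w\ln A$.

*Conclusion.* Let the imitator begin by drawing $T$ uniformly. This policy does not depend on $x'$. Let $\bar\mu,\bar\nu$ be the two laws of $\mathcal O_{m+n}$, averaged over $T$. Convexity and data processing give
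$$p\ln\frac1{\bar\nu(E)}-\ln2\le D(\bar\mu\|\bar\nu)\le1+2w\ln A .$$
Hence $\bar\nu(E)\ge e^{-\Lambda/p}$. The component of weight $\beta$ in the initial law contributes at most $\beta$ to this probability. $\square$

### 5.3. From Imitation to Near-Optimality

*Proof of Theorem 4.4.* Represent the reward by one term with scope $[d]$, so that observations contain the whole state. Take $\beta=\frac12e^{-2\Lambda}$ and $m=m(\beta)$. Write $V=V^*$, $\overline V=\sup V$ and $\underline V=\inf V$.

Since $0\le V\le H$, every policy started at $x$ satisfies
$$V(x)\ge\gamma^t\,\mathbb EV(X_t)\ge\mathbb EV(X_t)-t .\tag{8}$$
An optimal policy also satisfies $V(x)\le t+\mathbb EV(X_t)$.

Let the leader act optimally from a state of value at least $\overline V-m$. For $t\le2m$ we then have $\mathbb E[\overline V-V(X_t)]\le3m$. By Markov's inequality, $X_t$ lies in
$$G=\{V\ge\overline V-6m\}$$
with probability at least $1/2$.

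Apply Lemma 5.4 with $n=1$, $N=m+1$ and $p=1/2$. From every state, the imitator is in $G$ at time $m$ with probability at least $\beta$. Start it at a state of value at most $\underline V+m$. By (8),
$$\underline V+m\ge\underline V+\beta\big(\operatorname{sp}(V)-6m\big)-m .$$
Therefore
$$\operatorname{sp}(V)\le6m+2m/\beta\le6e^4A^{4w}m .$$
Finally, $m$ is at most a constant depending on $\lambda$ times $\ln(2d)+\ln A$. $\square$

For additive rewards the dependence on $d$ can be removed. The imitator watches the rewards it collects and starts again as soon as they fall behind.

**Lemma 5.5.** *Let $W_N$ be the optimal undiscounted return over $N$ steps. For $\zeta\in(0,1)$, put*
$$\beta=\tfrac12e^{-2\Lambda/\zeta},\quad m=m(\beta),\quad n=\Big\lceil\frac{m+1}{\beta\zeta}\Big\rceil,\quad N=\Big\lceil\frac{2(m+n+1)}\zeta\Big\rceil .$$
*Then $\operatorname{sp}(W_N)\le3\zeta N$.*

*Proof.* Let $\rho=\sup W_N/N$. We may assume $\rho>3\zeta$. Let $Z_t=r_{J_t}(X_{t,S_{J_t}},a_t)$. This is a function of $O_t$, and $\mathbb EZ_t=\mathbb Er(X_t,a_t)$ under every policy.

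Choose a leader with $\mathbb E\sum_{t<N}Z_t\ge N\rho-1$, continued arbitrarily after time $N$. Call a time $t$ *good* if
$$Z_t+\dots+Z_{t+l-1}\ge l(\rho-\zeta)\qquad\text{for all }1\le l\le n .$$

We count the good times by a covering argument familiar from ergodic theory [12]. Begin at $t=m$. At a good time, advance one step. At any other time, skip a segment of length at most $n$ whose average is below $\rho-\zeta$. Stop on reaching or passing $N$. This shows that
$$\sum_{t<N}Z_t\le m+\#\{\text{good }t\in[m,N)\}+(N+n)(\rho-\zeta).$$
The expected number of these good times is thus at least
$$N\zeta-m-n-1\ge N\zeta/2 .$$
Apply Lemma 5.4 with $p=\zeta/2$. It supplies a policy for which, from every state, time $m$ is good with probability at least $\beta$.

A *trial* runs this policy for $m+n$ steps, but ends earlier as soon as a partial sum shows that time $m$ is not good. Its *surplus* is the sum of $Z_t-(\rho-2\zeta)$ over its steps. The surplus is always at least $-m-1$. If time $m$ is good, it is at least $-m+\zeta n$. Its expectation from any state is therefore at least
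$$-m-1+\beta\zeta n\ge0 .$$

Starting anywhere, run trials one after another. Whether a trial starts before time $N$ is determined by the past, so the trials that do have nonnegative total expected surplus. They extend at most $m+n$ steps beyond time $N$. Consequently
$$\inf W_N\ge N(\rho-2\zeta)-(m+n)\ge N(\rho-3\zeta).\qquad\square$$

It remains to analyze the routines of Table 1.

**Lemma 5.6.** *For $1\le t\le L$, $q\ge1$ and every $x$,*
$$\mathbb E\max_a\big|\hat F(t,q,x,a)-F_t(x,a)\big|^2\le4^{-q}.$$
*Computing these $A$ estimates involves at most $B^t16^q$ recursive calls, sampled states and sampled reward terms, where $B=4096A^2$.*

*Proof.* We use induction on $t$. The hypothesis implies
$$\mathbb E|\hat U(t-1,i,y)-U_{t-1}(y)|^2\le4^{-i}$$
for all $i$ and $y$; the cases $t=1$ and $i=0$ are immediate.

The means of the $\Delta_i$ telescope, so the bias of each $\hat F$ is at most $2^{-q-1}$. Each difference at level $i$ has $L^2$ norm at most $3\cdot2^{-i}$. A reward sample has variance at most $1/4$. The variance of $\hat F$ is therefore at most
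$$10\sum_{i=1}^{q+1}\frac{4^{-i}}{n_{q,i}}\le\frac{4^{-q-1}}A .$$
The largest of the $A$ centered errors thus has $L^2$ norm at most $2^{-q-1}$. Adding the bias proves the first claim.

By induction, the count is at most
$$1+A\sum_{i=1}^{q+1}n_{q,i}\big(2+2B^{t-1}16^i\big)\le1+2560A^2B^{t-1}16^q\le B^t16^q .\qquad\square$$

*Proof of Theorem 4.1.* We first show that the planner is $\varepsilon$-optimal per step whenever
$$\operatorname{sp}(V_L)\le\varepsilon L/2 .\tag{9}$$
By Lemma 5.6, the expected shortfall of each selected action, measured by $LF_t$, is at most $2L2^{-q}\le\varepsilon/2$. Summing within blocks gives
$$V^\pi(x)\ge V_L(x)+\sum_{i\ge1}\gamma^{iL}\inf V_L-\varepsilon H/2 .$$
On the other hand,
$$V^*(x)\le V_L(x)+\sum_{i\ge1}\gamma^{iL}\sup V_L .$$
Since $\sum_{i\ge1}\gamma^{iL}\le H/L$, condition (9) suffices.

There are two ways to satisfy (9). First, $\operatorname{sp}(V^*-V_L)\le\operatorname{sp}(V^*)$, and hence $\operatorname{sp}(V_L)\le2\operatorname{sp}(V^*)$. By Theorem 4.4 we may take
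$$L=\lceil4A^c\ln(2d)/\varepsilon\rceil .$$

Second, take $N$ from Lemma 5.5 with $\zeta=\varepsilon/8$, and let $L=MN$ with $M=\lceil1/\zeta\rceil$. Then
$$\sum_{i<M}\gamma^{(i+1)N}\inf W_N\le V_L\le\sum_{i<M}\gamma^{iN}\sup W_N .$$
It follows that $\operatorname{sp}(V_L)\le3\zeta MN+N\le\varepsilon L/2$. This choice satisfies $L\le e^{C/\varepsilon}\ln(2\ell)$. We use the smaller of the two lookaheads.

By Lemma 5.6, a decision involves at most $B^L(8L/\varepsilon)^4$ calls and samples. With lazy generation, each reward term requires at most $\ell(1+k+\dots+k^L)$ coordinates. Together with the second choice of $L$, this proves (a). No state has more than $d$ coordinates, so the first choice proves (b), after increasing $C$. $\square$

### 5.4. Hardness Above the Threshold

We simulate an interactive proof by noisy gates. The use of bundles of wires goes back to von Neumann [24], and the constant $M_k$ is the one obtained for noisy formulas in [9].

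*Proof of Theorem 4.2.* We use the following form of $\mathrm{IP}=\mathrm{PSPACE}$ [10,22]. Every language in PSPACE has a public-coin interactive proof of polynomial length, with error at most $\zeta/6$, whose verdict is a polynomial-time function of the input and the transcript.

*A noiseless network.* Given an input, we construct a Boolean network of polynomial size. In each round a fair coin $c$ is shown, the controller chooses a bit $a$, and all nodes are updated simultaneously by a rule $v\mapsto\Phi(v,c,a)$.

Shift registers record the coins and the choices. The $i$th bit of the transcript is the coin or the choice of round $i$, according to whose turn it is. A layered circuit computes the verdict from the registers. A single pulse travelling along a delay line makes a node $z$ record the verdict on the first complete transcript. From some polynomially bounded round $n_1$ onward, $z$ retains this verdict.

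Pair every node with its negation. We may then assume that each node is of one of two kinds:

- a *gate*, which copies a node or takes the AND or OR of two distinct nodes;
- a *source*, which takes a constant value, $c$, $a$, or the negation of $c$ or $a$.

*The two noise models.* We treat both assertions together. Decreasing $\eta$ or $\delta$ slightly, we may assume that it is rational.

| Assertion | False, true | $\theta$ | Restoring function $g$ |
|---|---|---|---|
| First | $0,1$ | $\eta$ | OR of $k$ inputs |
| Second | $-1,1$ | $\delta$ | Majority of $k$ inputs |

A *noisy $f$-variable* has conditional mean $\theta f$, where $f$ is a function of its parents and the action, with values between false and true. In the first model it is $\eta$-contracting by Lemma 5.1. In the second its probabilities lie in the required interval. We identify functions on binary inputs with their multilinear extensions.

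Put $G(b)=\theta g(b,\dots,b)$. In the two models,
$$G'(b)=k\eta(1-b)^{k-1}\qquad\text{and}\qquad G'(b)=\delta M_k(1-b^2)^{(k-1)/2},$$
respectively. Thus $G$ is increasing and strictly concave on $[0,1]$, with $G(0)=0$, $G'(0)>1$ and $G(1)<1$. It has a unique positive fixed point $b^*$. Its iterates from every $b\in(0,1]$ converge geometrically to $b^*$.

*The MDP.* Fix a small constant $\tau\le b^*/4$ and an integer $h$, both specified below. One variable is a fresh fair coin at every step. Each node $u$ of the network is represented by $k^h$ *leaves* and $k^h$ complete $k$-ary trees of depth $h$. The trees share these leaves and are otherwise disjoint. Their non-leaf vertices are noisy $g$-variables, each reading the $k$ vertices below it.

The leaves of a source are noisy copies of its value. The $i$th leaf of a gate with Boolean function $\varphi$ is a noisy $f$-variable reading the $i$th root of each argument node. In the first model, $f=\varphi$. In the second,
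$$f(\xi_1,\xi_2)=\tfrac12b'^2\,\varphi(\xi_1/b',\xi_2/b'),$$
where $b'\in(0,1)$ is rational and $|b'-b^*|\le\tau$. Here $|f|\le1$, because the absolute coefficients of $\varphi$ sum to at most $2$.

Say that a mean *represents* a truth value $v$ if it equals $vb$ for some $b$ with $|b-b^*|\le\tau$. For sufficiently small $\tau$ there is a constant $b_0\in(0,\theta]$ with the following property:

$(*)$ If the inputs of a gate leaf are independent and their means represent its arguments, then its mean is $vb$, where $v$ is the correct output and $b\ge b_0$.

This is immediate in the first model and follows by continuity in the second.

Initially, all variables of a node equal its initial truth value. The reward is $1$ if the average of the first $\ell$ roots of $z$ exceeds a fixed rational number in $[b^*/4,b^*/2]$, and $0$ otherwise.

*Correctness of the simulation.* One round takes $h+1$ steps, so the MDP runs $h+1$ interleaved copies of the network. Define their ideal values by letting $v_t$ be the initial configuration for $0\le t\le h$, and
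$$v_{t+h+1}=\Phi(v_t,c_t,a_t).$$

Condition on the history up to time $\max(t-h,0)$. Since the trees do not depend on actions, all roots at time $t$ are then independent, under every policy. The roots of a node $u$ have a common conditional mean $\Psi_t(u)$. Call $t$ *sound* if $\Psi_t(u)$ represents $v_t(u)$ for all $u$. This event is determined by the history on which we conditioned.

For $t\le h$ we have $\Psi_t(u)=v_t(u)G^t(1)$. Hence all times $t_0\le t\le h$ are sound, for some constant $t_0\ge1$.

Suppose $t$ is sound. By $(*)$, the leaves of a gate $u$ at time $t+1$ are conditionally i.i.d. with mean $vb$, where $v=v_{t+h+1}(u)$ and $b\ge b_0$. The same holds for a source, conditionally on the history through $a_t$.

If $v=1$, monotonicity and multilinearity give, under this conditioning,
$$\Psi_{t+h+1}(u)\le G^h(1),\qquad\mathbb E\,\Psi_{t+h+1}(u)\ge G^h(b_0).$$
For $h\ge t_0$, Markov's inequality bounds the probability that $\Psi_{t+h+1}(u)$ fails to represent $v$ by
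$$\frac{G^h(1)-G^h(b_0)}\tau\le C_0\chi^h,$$
with constants $C_0$ and $\chi<1$. The case $v=-1$ is symmetric. When $v=0$, no error is possible.

*The value.* Put
$$H=\lceil6n_1(h+1)/\zeta\rceil,\qquad T=\lceil H\ln(6/\zeta)\rceil .$$
Choose $h$ to be a sufficiently large multiple of the logarithm of the network size. The MDP then has polynomial size. By a union bound, except with probability $\zeta/6$, every time $t\le T$ with $t\bmod(h+1)\ge t_0$ is sound.

By Hoeffding's inequality, a sufficiently large constant $\ell$ ensures that at a sound time the reward fails to indicate $v_t(z)$ with probability at most $\zeta/6$.

Under the weights $(1-\gamma)\gamma^t$, each of the following sets of times has weight at most $\zeta/6$:

- the times before $n_1(h+1)$;
- the times after $T$;
- the times with $t\bmod(h+1)<t_0$.

At every other time, the expected reward is within $\zeta/3$ of the acceptance probability of the corresponding copy of the protocol.

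For an input in the language, the controller can act as the honest prover in every copy. For an input outside the language, each copy accepts with probability at most $\zeta/6$, since no state reveals a future coin. The two cases give $V^*\ge(1-\zeta)H$ and $V^*\le\zeta H$ at the initial state. $\square$

### 5.5. Densities and Large Action Sets

*Proof of Corollary 4.3.* The positive assertions follow from Lemma 5.1. In the three cases, any two rows satisfy, respectively,
$$\int\min(p,q)\ge2-K,\qquad\sqrt{pq}\ge\sqrt{1-\delta^2}\,\frac{p+q}2,\qquad\int\sqrt{pq}\ge e^{-\rho^2/2}.$$

For hardness in the first case, use the first construction of Section 5.4 with a rational $\eta$ such that $1/k<\eta<\min(1,K-1)$. Represent $0$ by a uniform point in $[0,1/(1+\eta))$, and $1$ by a uniform point in the rest of $[0,1]$. All resulting densities are at most $1+\eta$. The coin is represented separately by the two halves of $[0,1]$.

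In the second case, use the second construction with the largest odd integer not exceeding $k$, and represent both truth values by halves of $[0,1]$. These replacements preserve the optimal value. $\square$

*Proof of Proposition 4.5.* Fix $0<\delta<\min(1,\lambda_0/46)$, and put $k=\lceil45/\delta\rceil$ and $\eta=\delta^2$. Then $k\eta\le46\delta\le\lambda_0$.

Choose $k$ parents for every variable, independently and uniformly. Given sets $U,I$ with $|U|\ge\delta d/8$ and $|I|\ge d/4$, the probability that no variable in $I$ has a parent in $U$ is at most
$$e^{-k\delta d/32}<4^{-d}.$$
We can therefore fix parent sets such that every $U$ of this size contains a parent of at least $3d/4$ variables.

Interpret the binary variables as machines, with $1$ meaning that a machine works. An action repairs any set of at most $d/2$ machines. A machine works at the next step with probability $(1+\delta)/2$ if all its parents work or have been repaired, and with probability $(1-\delta)/2$ otherwise. These kernels are $\delta^2$-contracting by Lemma 5.1. The reward is the fraction of working machines.

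Put $\xi=e^{-\delta^2d/32}$. If at most half of the machines are broken, the controller can repair them all. By Hoeffding's inequality, the condition persists except with probability $\xi$.

If at least $(\frac12+\frac\delta8)d$ machines are broken, every action leaves at least $\delta d/8$ of them unrepaired. The expected broken fraction at the next step is then at least $\frac12+\frac\delta4$. Hence this condition also persists except with probability $\xi$, whatever the controller does.

Take $H=\xi^{-1/2}$, so that $\sum_t\gamma^tt\xi\le1$. Then
$$V^*(1,\dots,1)\ge\frac H2-1,\qquad V^*(0,\dots,0)\le\Big(\frac12-\frac\delta8\Big)H+1 .$$
Thus $\operatorname{sp}(V^*)\ge\frac\delta8e^{\delta^2d/64}-2$. $\square$

## 6. Conclusions and Further Work

For factored MDPs with a fixed number of actions, the product $k\eta$ separates two very different regimes. Below $1$, planning with additive rewards costs an amount independent of the dimension and the horizon. Above $1$, no nontrivial guarantee is attainable in polynomial time unless $\mathrm{BPP}=\mathrm{PSPACE}$. The observation in [23] that more random dynamics are easier to plan in thus has an exact counterpart for factored models.

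The lookahead does not depend on $\gamma$, so (9) remains true at $\gamma=1$. The same planner is therefore $\varepsilon$-optimal for the long-run average reward.

The dependence on accuracy is the main limitation. The dimension-free running time is doubly exponential in $1/\varepsilon$, and the other bound is $(2d)^{C/\varepsilon}$. The constants grow quickly with $A$ and as $k\eta$ approaches $1$. In this respect the results are weaker than those of [21,23], which are polynomial in the inverse of the absolute error. We do not know whether a polynomial dependence on $1/\varepsilon$ is possible throughout $k\eta<1$.

The critical case $k\eta=1$ is also open. Finally, the threshold is exact for the class of all $\eta$-contracting kernels and for an upper bound on the densities, but a particular noise law may remain tractable somewhat beyond it. For symmetric noise and large $k$, the undecided range is asymptotically $1\le k\delta^2\le\pi/2$.
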